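\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ehat}{\widehat{E}}

\begin{document}
\title{The Regret of Learning in Data Markets\\ with Hamming-Structured Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer in the fixed-price data market of Hossain and Chen has $T$ rounds to learn which subset of $k$ sellers to buy from. Suppose her loss from an order is proportional to its Hamming distance from her best order, up to an error of one seller. They bound her regret in this case by $O(k^{3/2}\sqrt{T\log T}+k2^{0.58k}\log T)$. We show that, with bandit feedback on her effective utility, the minimax regret is $\Theta(k^2\log(1+T/k^2)+\sqrt T)$. We next allow an error, or \emph{slack}, of $s$ sellers, so that $s=k$ covers all Lipschitz instances. We determine the minimax regret up to constant factors at every horizon when $s$ is fixed, and uniformly over $1\le s\le k$ when $T\ge k^4$. At long horizons, the effective number of arms is the size of the largest subset of the cube with diameter $s$. Average regret can vanish at a polynomial horizon exactly when $s=o(\sqrt{k\log k})$. Finally, for an unknown slack bounded by a constant, one algorithm has long-horizon regret $O(k^{\lfloor (s+1)/3\rfloor}\sqrt T)$. No algorithm improves this rate at one of the slacks $s$ and $2s$ without worsening it at the other.
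\end{abstract}

\section{Introduction}
A dataset is hard to value before it has been used, and its value depends on the other datasets it is used with. A buyer facing $k$ sellers must therefore learn by experiment which of $2^k$ possible orders suits her. Hossain and Chen \cite{HC} place this problem in a market where each purchase also harms the buyer's competitors. They give a revenue-neutral transaction cost under which every buyer has a dominant strategy. When the cost is charged in full and externalities are predicted without bias, these strategies maximize welfare. All the welfare that is lost is then lost to learning.

To make learning feasible, they assume that similar orders have similar utilities in the Hamming metric, and they adapt the zooming algorithm \cite{KSU}. Their strongest guarantee concerns instances in which utility falls linearly with the distance from the best order, up to the effect of a single seller. For these, \cite[Theorem 3]{HC} states a regret bound of
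\begin{equation}\label{eq:HC}
O\big(k\sqrt{kT\log T}+k\,2^{0.58k}\log T\big).
\end{equation}
This separates the exponential term from the $\sqrt T$ term, but it exceeds the trivial bound $2T$ until $T$ is exponential in $k$. They also suggest that regret should change gradually as the assumption is loosened. We take up three questions:
\begin{itemize}
\item How far can \eqref{eq:HC} be improved, by any algorithm?
\item What is the best regret if the linear decay holds only up to the effect of $s$ sellers?
\item What does a buyer lose by not knowing $s$, or by not trusting the assumption at all?
\end{itemize}

\subsection{Our contributions}
Section \ref{sec:model} defines the slack $s$ of an instance and the feedback model, in which a buyer observes the realized effective utility of her order. Section \ref{sec:known} treats known slack. For $s=1$, the class behind \eqref{eq:HC}, the minimax regret is
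\[
\Theta\big(k^2\log(1+T/k^2)+\sqrt T\big).
\]
The exponential term is unnecessary, and so is any dependence on $k$ in the coefficient of $\sqrt T$.

This is a case of Theorem \ref{thm:main}, which gives a lower bound for all $s$ and $T$. The bound is tight for every fixed $s$, and tight with absolute constants for all $s$ once $T\ge k^4$. Otherwise it is tight within a factor $O(\log k)$. Apart from an initial cost of $k^2\log(1+T/k^2)$, learning has three phases. The buyer first narrows down her best order to within about $s+s^2/\log T$ sellers. She then searches a set of diameter $s$ at finer and finer resolution. Finally she faces an ordinary bandit whose number of arms is the quantity in Kleitman's diameter theorem \cite{Kleitman}, which is of order $k^{\lfloor s/2\rfloor}$ for fixed $s$. We construct hard instances for the initial cost and for each phase.

Section \ref{sec:unknown} treats an unknown slack bounded by a constant. At long horizons, the worst-case regrets of any algorithm at slacks $s$ and $2s$ have product $\Omega(k^sT)$, and one algorithm attains this for all such pairs at once. The exponent of $k$ in front of $\sqrt T$ thus grows like $s/3$, where it grew like $s/4$ with known slack. The same algorithm has regret $O(k^2\log T+\sqrt T)$ at slack one and $O(\sqrt{2^kT})$ on every Lipschitz instance. Improving \eqref{eq:HC} therefore costs nothing in the worst case.

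\section{Related Works}
The market, the transaction cost and the class of slack one are due to Hossain and Chen \cite{HC}. We know of no improvement on \eqref{eq:HC} and no earlier lower bound for this class. Their analysis follows Kleinberg, Slivkins and Upfal \cite{KSU} in bounding regret by packing numbers of sets of arms with similar gaps, and on the cube these numbers are exponential. Magureanu, Combes and Proutiere \cite{MCP} give asymptotic bounds for fixed Lipschitz instances with finitely many arms. Our concern is the joint dependence on $k$, $s$ and $T$.

An instance of slack $s$ is also a linear bandit with misspecification $O(s/k)$. General bounds for that model contain a term linear in $T$ \cite{LSW}. Sublinear regret is obtained in \cite{LYW,LTWW} when the error at each arm is a small fraction of its gap. Here the error can be of order $s/k$ at an arm whose gap is arbitrarily small.

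The closest ideas come from database reconstruction. Dinur and Nissim \cite{DN} recover most of a bit string from approximate subset sums, and our Lemma \ref{lem:rough} is a noisy version of the Fourier argument of Dwork and Yekhanin \cite{DY}. Moran and Nesterova \cite{MN} find the limiting error in locating a point from approximate distance queries. Their result rests on the fact that the sets such queries cannot resolve are the sets of small diameter, and we use that fact in both directions. Answering queries by their expected value, as in Proposition \ref{prop:plateau}, is also a known device; see Fernandez, Woodruff and Yasuda \cite{FWY}. These works measure reconstruction error and query counts. They have no regret objective and no sampling noise.

Kleitman \cite{Kleitman} found the largest subsets of the cube with a given diameter, and Huang, Klurman and Pohoata \cite{HKP} bound sets whose distances lie in an interval. We derive the estimate we need from Delsarte's bound for sets with few distances \cite{Delsarte}. The tradeoff in Section \ref{sec:unknown} builds on Lattimore's Pareto frontier for unstructured bandits \cite{Lattimore}.

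\section{Model}\label{sec:model}

\paragraph{Market Structure:} There are $n\ge2$ buyers and $k$ sellers. An \emph{order} is a set of sellers, which we also write as a vector in $\Gamma=\{-1,1\}^k$. Let $d$ be the unnormalized Hamming distance, so that $\langle x,y\rangle=k-2d(x,y)$. The ball $\B(x,r)$ has $V(r)=\sum_{i\le r}\binom ki$ elements. Throughout, $k$ exceeds a sufficiently large absolute constant and $T\ge2$. Implied constants are absolute unless a subscript shows otherwise.

\paragraph{Buyer's Utility:} Fix a buyer. An order $x$ gives her a random net gain $G(x)\in[-1,1]$, with $G(\emptyset)=0$. It causes a random total predicted externality $\Ehat(x)\in[0,1]$ on the other buyers. Under the transaction cost of \cite{HC} with parameter $\alpha\in[0,1]$, the part of her utility that she controls is the \emph{effective utility}
\[
U(x)=G(x)-\alpha\Ehat(x)\in[-2,1],\qquad u(x)=\E\, U(x).
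\]
An instance is \emph{metric} if $\E\, G$ and $\E\,\Ehat$ each change by at most $1/k$ when one seller is added or removed. The gap of $x$ is $\Delta(x)=\max u-u(x)\le2$. We measure gaps in sellers by setting $f=k\Delta/2$. In a metric instance, $f(x)\le d(x,z)$ for every maximizer $z$ of $u$.

\begin{definition}[Slack]
For an integer $1\le s\le k$, a metric instance has \textbf{slack} $s$ if some maximizer $z$ of $u$ satisfies
\[
d(x,z)-s\le f(x)\le d(x,z)\qquad\text{for all }x\in\Gamma.
\]
\end{definition}
The classes grow with $s$. Slack one is the hypothesis of \cite[Theorem 3]{HC}, and every metric instance has slack $k$.

\paragraph{Feedback and Regret:} In round $t$ the buyer places an order $x_t$ and observes a fresh sample $U_t$ of $U(x_t)$. This is the feedback used by the zooming algorithm in \cite{HC}. Remark \ref{rem:feedback} discusses observing $G$ and $\Ehat$ separately.

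\begin{definition}[Minimax Regret]
The \textbf{effective regret} of a possibly randomized algorithm is $\E\sum_{t\le T}\Delta(x_t)$. We write $R^*(k,s,T)$, or $R^*$, for the infimum, over algorithms that know $k$, $s$ and $T$, of the worst-case effective regret on instances of slack $s$.
\end{definition}

\paragraph{Bandit Subroutines:} We use two results on $T$-round stochastic bandits with a finite arm set $P$ and rewards in $[-2,1]$. MOSS \cite{AB} has regret $O(\sqrt{|P|T})$ against the best arm of $P$. Unbalanced MOSS \cite{Lattimore} takes positive budgets with $b_x\ge\sum_{y\in P}T/b_y$ for all $x\in P$, and has regret $O(b_x)$ against each arm $x$. The latter result is stated for budgets at most $T$. Arms with larger budgets can be discarded, since their guarantee is trivial.

\section{Learning with Known Slack}\label{sec:known}
Detecting the effect of one seller takes about $k^2$ rounds, so the natural measure of time is $N=T/k^2$. Let $K$ be the largest size of a subset of $\Gamma$ with diameter at most $s$. Define the nondecreasing function
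\[
\phi(v)=\begin{cases}\sqrt v,&0<v<1,\\ \min\{r\in\{1,\dots,k\}:V(r)\ge\min(v,2^k)\},&v\ge1.\end{cases}
\]

\begin{theorem}\label{thm:main}
For $1\le s\le k$, let
\[
F=k^2\ln(1+N)+\frac{\rho T}{k},\qquad\text{where}\quad
\rho=\begin{cases}\min\{k,\ s+s^2/\ln T\},&N\le\sqrt K,\\ \phi(K/N),&N>\sqrt K.\end{cases}
\]
Then $R^*=\Omega(F)$. If $s\le100$ or $T\ge k^4$, then $R^*=\Theta(F)$. In the remaining cases, $R^*=O(F\min\{s,\ln k\})$.
\end{theorem}

The quantity $\rho$ is the loss per round, measured in sellers. For $N\ge K$ the second term of $F$ equals $\sqrt{KT}$. The proof is completed in Section \ref{sec:regret}. It uses the following facts about the cube, which are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:cube}
Let $m=\lfloor s/2\rfloor$.
\begin{enumerate}
\item[(a)] $V(m)\le K\le2V(m)$. If $0\le r\le m$ is an integer and all distances between distinct points of $P\subseteq\Gamma$ lie in $(2r,s]$, then $|P|\le2K/\sqrt{V(r)}$.
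\item[(b)] $K\ge2^s(5/4)^{\lfloor j/2\rfloor}$, where $j=\min\{s,k-s\}$.
\item[(c)] $s/3\le\phi(K)\le s$. For $v\ge1$ we have $\phi(v^2)\le200\phi(v)$, and $\phi((kv)^c)=O_c(\phi(v))$ for every $c\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bounds}
A hard instance has to respect the ranges of the gain and the externality, both Lipschitz conditions, and the zero gain of the empty order. We deal with these requirements once.

Call a family of functions $h:\Gamma\to[0,k]$ \emph{admissible} if its members are $1$-Lipschitz, take a common value $a$ at $\emptyset$, differ from one another by at most $k/32$ at every point, and satisfy $|h-a|\le3k/4$. Fix an order $o$ containing $\lfloor k/2\rfloor$ sellers. Every function we construct is uniformly within $k/16$ of $\max\{d(\cdot,o)-t,0\}$ for some $t\ge0$. The last condition then holds automatically, because $|h-a|\le\lceil k/2\rceil+k/8$.

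\begin{lemma}\label{lem:realize}
Take an admissible family and a reference member $h_0$. Each member $h$ has a metric instance with $\alpha=1$ and $f=h-\min h$, in which the law of $U(x)$ is determined by $h_0$, $x$ and $h(x)$. The laws of $U(x)$ for two members $h,h'$ have KL divergence at most $\kappa(h(x)-h'(x))^2/k^2$, where $\kappa=342$.
\end{lemma}
\begin{proof}
For $x\ne\emptyset$, let $\xi(x)\in\{-1,1\}$ have mean $16(h_0(x)-h(x))/k\in[-\frac12,\frac12]$. Let $\xi(\emptyset)=0$. Set
\[
\Ehat=\frac hk,\qquad G=\frac{a-h_0}k+\frac{h-h_0}k+\frac\xi8,\qquad\text{so that}\qquad U=\frac{a-2h_0}k+\frac\xi8 .
\]
Then $|G|\le\frac34+\frac1{32}+\frac18<1$, $G(\emptyset)=0$ and $\E\, G=(a-h)/k$. The instance is metric and $u=(a-2h)/k$. Two random signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have KL divergence at most their $\chi^2$ divergence, which is $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$.
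\end{proof}

Write $\Pb_h$ for the law of an algorithm's history on the instance of $h$. The divergence decomposition and the Bretagnolle--Huber inequality \cite[Lemma 15.1, Theorem 14.2]{LS} give
\begin{align}
\KL(\Pb_h\|\Pb_{h'})&\le\frac\kappa{k^2}\,\E_h\sum_{t\le T}(h(x_t)-h'(x_t))^2,\label{eq:kl}\\
\E_h\nu+\E_{h'}(T-\nu)&\ge\frac T4\,e^{-\KL(\Pb_h\|\Pb_{h'})}\label{eq:bh}
\end{align}
for every function $\nu$ of the history with values in $[0,T]$.

The first bound is the initial cost of learning. We would like to compare two instances whose optima differ in one seller and whose rewards agree unless that seller is bought. With $h=d(\cdot,z)$, they would disagree everywhere. One unit of slack lets us align the instances on two adjacent layers of the cube.

\begin{prop}\label{prop:burn}
For every $s\ge1$, $R^*=\Omega(k^2\ln(1+N))$.
\end{prop}
\begin{proof}
Let $j=\lfloor k/100\rfloor$, and let $J$ be a set of $2j$ sellers outside $o$. For $z=o\cup I$ with $I\subseteq J$ and $|I|\in\{j,j+1\}$, define
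\[
h_z(x)=\begin{cases}\max\{d(x,z),\frac12\},&|I|=j,\\ \max\{d(x,z)-1,\frac12\},&|I|=j+1,\ x\ne z,\\ 0,&|I|=j+1,\ x=z.\end{cases}
\]
These functions equal $|o|+j$ at $\emptyset$ and differ by at most $2j+2$, so they form an admissible family. Each instance has slack one, optimum $z$, and $f\ge d(\cdot,z)/2$. An algorithm with worst-case regret $R$ therefore satisfies $\E_{h_z}\sum_td(x_t,z)\le kR$ for every such $z$.

Draw $I$ uniformly with $|I|=j$, and draw $i$ uniformly from $J\setminus I$. Put $z=o\cup I$ and $z'=z\cup\{i\}$, and let $\nu$ count the rounds with $i\in x_t$. Given $z$, the seller $i$ is uniform among $j$ choices. Given $z'$, it is uniform among $j+1$ choices. By averaging, some pair $(z,z')$ has
\[
\E_{h_z}\nu+\E_{h_{z'}}(T-\nu)\le 2kR/j\le400R .
\]
If $i\notin x$, then $d(x,z')=d(x,z)+1$ and so $h_z(x)=h_{z'}(x)$. Elsewhere the two functions differ by at most $2$. By \eqref{eq:kl}, their divergence is at most $w=1600\kappa R/k^2$. Now \eqref{eq:bh} gives $400R\ge Te^{-w}/4$, and hence $we^w\ge N$. Since $e^{2w}\ge1+we^w$, we get $w\ge\frac12\ln(1+N)$.
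\end{proof}

The second bound hides the optimum in a set $A$ of diameter at most $s$. The distance to $A$ is within $s$ of the distance to each of its points, so orders outside $A$ need not reveal which point is best.

\begin{prop}\label{prop:needle}
If $N\ge1$, then $R^*=\Omega(\phi(K/N)\,T/k)$.
\end{prop}
\begin{proof}
Let $A=\B(o,\lfloor s/2\rfloor)$ if $s\ge2$. If $s=1$, let $A$ consist of $o$ and one neighbor. Then $A$ has diameter at most $s$, and $|A|\ge K/2$. For an integer $1\le r\le k$, let $P$ be a maximal subset of $A$ whose points are at distance at least $r$ from each other and from $\emptyset$. Maximality gives $(|P|+1)V(r-1)\ge K/2$. We claim that if $|P|\ge2$, then
\begin{equation}\label{eq:needle}
R^*\ge\frac{\varepsilon T}{2k},\qquad\text{where}\quad\varepsilon=\frac1{64}\min\big\{r,\sqrt{|P|/N}\big\}.
\end{equation}

Let $h_0=\max\{d(\cdot,A),\varepsilon\}$, and let $h_z=\min\{h_0,d(\cdot,z)\}$ for $z\in P$. We have
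\[
d(x,z)-s\le d(x,A)\le h_z(x)\le d(x,z).
\]
The functions $h_z$ and $h_0$ differ by at most $\varepsilon$, and only on $A_z=\{x:d(x,z)<\varepsilon\}$. The sets $A_z$ are disjoint and do not contain $\emptyset$. So the family is admissible, and each $h_z$ has slack $s$.

Let $\nu_z$ count the rounds in $A_z$, and choose $z$ with $\E_{h_0}\nu_z\le T/|P|$. By \eqref{eq:kl}, $\KL(\Pb_{h_0}\|\Pb_{h_z})\le\kappa\varepsilon^2N/|P|<1/8$. Pinsker's inequality gives $\E_{h_z}\nu_z\le T/2+T/4$. Each round outside $A_z$ costs at least $2\varepsilon/k$, which proves \eqref{eq:needle}.

Put $v=K/N$. For $r=1$ we have $P=A\setminus\{\emptyset\}$ and $|P|\ge\max\{2,K/4\}$, so $R^*=\Omega(\min\{1,\sqrt v\}T/k)$. By Lemma \ref{lem:cube}(c), this suffices unless $\phi(v^{1/4})\ge2$. In that case take $r=\phi(v^{1/4})\ge\phi(v)/200^2$. Then $r\le k<V(r-1)<v^{1/4}$, so
\[
|P|\ge Nv^{3/4}/2-1\ge Nv^{1/2}\ge Nr^2 .
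\]
Thus \eqref{eq:needle} holds with $\varepsilon=r/64$.
\end{proof}

The third bound hides the optimum in a much larger set. This works for as long as the buyer finds no order that is unusually well correlated with it.

\begin{prop}\label{prop:plateau}
Let $r=\lfloor\min\{k/32,\ s^2/(2\ln(8T))\}\rfloor$. If $r\ge2s$, then $R^*\ge rT/(4k)$.
\end{prop}
\begin{proof}
Let $z$ be uniformly random on $r$ fixed coordinates and equal to $o$ on the others. Put $h_0(x)=\E_z\,d(x,z)\ge r/2$. Let $h_z(x)$ be the point of the interval $[d(x,z)-s/2,\ d(x,z)+s/2]$ closest to $h_0(x)$. This function is $1$-Lipschitz. It lies between $h_0$ and $d(\cdot,z)$, and so is within $r/2$ of $h_0$. Its minimum is $h_z(z)=s/2$. Hence $h_z-\min h_z$ satisfies the slack condition.

For each fixed $x$, Hoeffding's inequality gives
\[
\Pb_z\big(h_z(x)\ne h_0(x)\big)\le2e^{-s^2/(2r)}\le\frac1{4T}.
\]
Run the algorithm on the instance of the reference $h_0$, independently of $z$. With probability at least $1/2$, the functions $h_z$ and $h_0$ agree at $\emptyset$ and at all $T$ orders placed. Fix a $z$ for which this event has probability at least $1/2$ over the run. Then $\{h_0,h_z\}$ is admissible. The event has the same probability under $\Pb_{h_z}$, since the reward laws coincide wherever the functions do. On this event, every round has $f(x_t)\ge(r-s)/2\ge r/4$ and costs at least $r/(2k)$.
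\end{proof}

\begin{remark}[Richer feedback]\label{rem:feedback}
Hossain and Chen normalize both Lipschitz constants to one. Suppose instead that both equal a fixed $\lambda\in(0,0.99]$, and define slack using $f=k\Delta/(2\lambda)$. All our lower bounds then hold, multiplied by $\lambda$, even if the buyer observes $G$ and $\Ehat$ separately. In Lemma \ref{lem:realize}, let $\Ehat(x)$ be Bernoulli with mean $q(x)=(1-\lambda)/2+\lambda h(x)/k$ for $x\ne\emptyset$. Let $\Ehat(\emptyset)=q(\emptyset)$ and $G=q(\emptyset)-\Ehat$. The divergence bound holds for the pair $(G,\Ehat)$, because $4\lambda^2/(1-\lambda^2)\le\kappa$. The other proofs are unchanged.
\end{remark}

\subsection{Algorithms}
An order far from the optimum has low utility, but it carries information about all $k$ sellers. Our algorithms collect this information from random orders before they search locally. We begin with a rough estimate of the optimum $z$.

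\begin{lemma}\label{lem:rough}
On an instance of slack $s$, place $M$ independent uniform orders and let $\hat z_i$ be the sign of $\sum_tU_tx_{t,i}$. For all but at most $4s^2$ sellers $i$, we have $\Pb(\hat z_i\ne z_i)\le e^{-M/(32k^2)}$.
\end{lemma}
\begin{proof}
Let $\eta(x)=d(x,z)-f(x)\in[0,s]$. Then
\begin{equation}\label{eq:linear}
ku(x)=ku(z)-k+\langle x,z\rangle+2\eta(x).
\end{equation}
For uniform $x$, put $\theta_i=\E[ku(x)x_i]=z_i+\E[2\eta(x)x_i]$. Bessel's inequality gives $\sum_i(\theta_i-z_i)^2\le\mathrm{Var}(2\eta)\le s^2$. So all but at most $4s^2$ sellers have $z_i\theta_i\ge1/2$. For these, the variables $z_iU_tx_{t,i}$ lie in $[-2,2]$ and have mean at least $1/(2k)$. Hoeffding's inequality finishes the proof.
\end{proof}

To get closer than $s^2$, Algorithm \ref{alg:screen} compares random orders with their complements. Two candidates more than $s$ apart sometimes make incompatible predictions for this comparison. Below, $X_D$ denotes a sum of $D$ independent uniform signs.

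\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Screening with slack $s$ and an integer $D\ge s+1$}\label{alg:screen}
Compute $\hat z$ as in Lemma \ref{lem:rough} with $M=\lceil64k^2\ln T\rceil$, and let $\B=\B(\hat z,4s^2)$\;
Set $p=\Pb(X_D\ge s+1)$, $Q=\lceil(24/p)\ln(|\B|T)\rceil$ and $L=\lceil18k^2\ln(16/p)\rceil$\;
\For{$j=1,\dots,Q$}{
Draw a uniform order $x^j$, and place each of $x^j$ and $-x^j$ for $L$ rounds\;
Let $w_j$ be $k/2$ times the sample mean at $x^j$ minus $k/2$ times the sample mean at $-x^j$\;
Test $j$ \emph{rejects} each $y\in\B$ with $|w_j-\langle x^j,y\rangle|>s+\frac12$\;
}
Let $\C$ be the set of $y\in\B$ rejected by fewer than $pQ/4$ tests\;
If $\C$ is empty or has diameter at least $D$, replace it by $\{\hat z\}$. Return $\C$\;
\end{algorithm}

\begin{lemma}\label{lem:screen}
Let $T\ge k$. Algorithm \ref{alg:screen} uses $O(s^2k^2p^{-1}\ln(1/p)\ln T)$ rounds and returns a set $\C$ of diameter less than $D$. If the instance has slack $s$, then $z\in\C$ with probability at least $1-3/T$.
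\end{lemma}
\begin{proof}
The number of rounds is $M+2QL$. The stated bound follows from $|\B|\le(k+1)^{4s^2}$ and $p\le1/2$. The last line enforces the diameter. Now assume slack $s$. By Lemma \ref{lem:rough}, $z\in\B$ except with probability $k/T^2\le1/T$. Condition on such a $\B$.

By \eqref{eq:linear}, $\frac k2(u(x)-u(-x))$ is within $s$ of $\langle x,z\rangle$. Each $w_j$ averages $L$ variables whose range has length $3k$. So its sampling error exceeds $\frac12$ with probability at most $2e^{-L/(18k^2)}\le p/8$. By a Chernoff bound, $z$ is rejected by at least $pQ/4$ tests with probability at most $e^{-pQ/24}\le1/T$.

Take $y,y'\in\B$ at distance $D'\ge D$. The variable $\langle x^j,y-y'\rangle$ is distributed as $2X_{D'}$. If its absolute value is at least $2s+2$, then test $j$ rejects $y$ or $y'$, whatever $w_j$ is. This has probability
\[
2\Pb(X_{D'}\ge s+1)\ge2\Pb(X_D\ge s+1)\Pb(X_{D'-D}\ge0)\ge p.
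\]
Except with probability $e^{-pQ/8}$, it happens in at least $pQ/2$ tests, and then one of $y,y'$ is discarded. Since $|\B|^2e^{-pQ/8}\le1/T$, the survivors have diameter less than $D$ except with probability $1/T$. If none of the three failures occurs, $z$ survives and the last line changes nothing.
\end{proof}

The next lemma bounds the cost of screening. It is a standard estimate, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:tail}
For integers $1\le t\le D$, $\Pb(X_D\ge t)\ge e^{-3-19t^2/D}$.
\end{lemma}

After screening, the buyer runs MOSS on a net of the survivors.

\begin{lemma}\label{lem:exploit}
Given a set $\C$ of diameter at most $s$ that contains $z$, a buyer can achieve regret $O(\phi(K/N)\,T/k)$.
\end{lemma}
\begin{proof}
Let $v=K/N$. If $v<1$, MOSS on $\C$ has regret $O(\sqrt{KT})=O(\sqrt v\,T/k)$. Otherwise let $r=\phi(v^2)\le200\phi(v)$. If $2r\ge s$, any fixed member of $\C$ has regret at most $4rT/k$.

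If $2r<s$, then $r<k$ and so $V(r)\ge v^2$. Let $P$ be a maximal subset of $\C$ with all distances greater than $2r$. Lemma \ref{lem:cube}(a) gives $|P|\le2K/v=2N$. Some point of $P$ is within $2r$ of $z$. Hence MOSS on $P$ has regret at most $4rT/k+O(\sqrt{NT})=O(rT/k)$.
\end{proof}

\subsection{Online Effective Regret}\label{sec:regret}
These components give four upper bounds. We prove Theorem \ref{thm:main} by choosing among them.

\begin{prop}\label{prop:upper}
The minimax regret satisfies:
\begin{enumerate}
\item[(i)] $R^*=O(k^2\ln(1+N)+\min\{k,s^2\}\,T/k)$;
\item[(ii)] $R^*=O((s+s^2/\ln T)\,T/k)$, if $T\ge k^4$;
\item[(iii)] $R^*=O(s^32^sk^2\ln T+\phi(K/N)\,T/k)$, if $T\ge k$;
\item[(iv)] $R^*=O(\phi(2^k/N)\,T/k)$.
\end{enumerate}
\end{prop}
\begin{proof}
We charge $2$ for every planned round of exploration, which also covers the case where the horizon ends first. A failure of screening adds at most $6$ to the expected regret.

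(i) Use Lemma \ref{lem:rough} with $M=\lceil32k^2\ln(1+N)\rceil$, and then commit to $\hat z$. We have $\E\,d(\hat z,z)\le\min\{k,4s^2\}+k/(1+N)$. The last term costs at most $2T/(1+N)\le2k^2\ln(1+N)$.

(ii) Screen with $D=\max\{s+1,\lceil190(s+1)^2/\ln T\rceil\}$, and then commit to any member of $\C$. The commitment costs at most $2DT/k$. By Lemma \ref{lem:tail}, $p\ge e^{-3}T^{-1/10}$, so screening costs $O(s^2k^2T^{1/10}\ln^2T)$. This is $O(s^2T/(k\ln T))$, because $k^3\le T^{3/4}$.

(iii) Screen with $D=s+1$, for which $p=2^{-s-1}$, and apply Lemma \ref{lem:exploit}.

(iv) Apply Lemma \ref{lem:exploit} with slack $k$ and $\C=\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound:} Proposition \ref{prop:burn} gives the first term of $F$. If $N<1$, that term is $\Omega(T)$ and $F\le2T$, so we are done. If $N>\sqrt K$, Proposition \ref{prop:needle} gives the second term. If $1\le N\le\sqrt K$, the same proposition gives $\Omega(sT/k)$, since $\phi(K/N)\ge\phi(\sqrt K)\ge s/600$. Either $\min\{k,s^2/\ln T\}=O(s)$, or Proposition \ref{prop:plateau} applies and supplies the rest of $\rho$.

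\emph{Upper bound for $s\le100$:} If $T\le k^3$, then $T/k\le k^2\min\{N,1\}$, so (i) gives $O(k^2\ln(1+N))$. If $T>k^3$, then $\ln T\le3\ln N$. Also $\phi(K/N)\le\rho$ in both cases of the definition of $\rho$, because $\phi(K)\le s$. So (iii) gives $O(F)$.

\emph{Upper bound for $s>100$:} Here $K\ge V(50)>k^{41}$. If $T<k^4$, then $N\le\sqrt K$ and $\min\{k,s^2\}\le\rho\min\{s,4\ln k\}$, so (i) gives the claim. Now let $T\ge k^4$. If $N\le\sqrt K$, use (ii) or the trivial bound $2T$. It remains to treat $N>\sqrt K$, where $\rho=\phi(v)$ with $v=K/N$. Put $W=2^sk^5$.

Suppose first that $\min\{N,K\}\ge W$. Then $\ln T=\ln(k^2W)+\ln(N/W)=O(k\sqrt{N/W})$. The first term in (iii) is at most $W\ln T=O(k\sqrt{WN})$. On the other hand,
\[
\rho T/k\ge k\min\{N,\sqrt{KN}\}\ge k\sqrt{WN}.
\]
So (iii) gives $O(F)$.

Suppose instead that $\min\{N,K\}<W$, and let $\bar v=\max\{1,v\}$. Then $K<2^sk^5\bar v$. With $j=\min\{s,k-s\}$, Lemma \ref{lem:cube}(b) gives $(5/4)^{\lfloor j/2\rfloor}<k^5\bar v$. Since $(5/4)^7>4$,
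\[
2^j\le2(k^5\bar v)^7\le(k\bar v)^{36}.
\]
There are three cases.
\begin{itemize}
\item If $j=s$, then $k^{41}<K<(k\bar v)^{41}$, which forces $\bar v=v>1$. Lemma \ref{lem:cube}(c) gives $s\le3\phi(K)=O(\phi(v))$. Also $T>\sqrt K\ge2^{s/2}$, so $s^2/\ln T=O(s)$. Use (ii).
\item If $j=k-s$ and $v\ge1$, then $2^k/N\le2^jK/N\le(kv)^{37}$. Hence $\phi(2^k/N)=O(\phi(v))$. Use (iv).
\item If $j=k-s$ and $v<1$, then $k-s\le36\log_2k$. Every binomial coefficient $\binom ki$ is $O(2^k/\sqrt k)$, so $K\ge V(\lfloor s/2\rfloor)\ge2^k/4$. Hence $\phi(2^k/N)\le\phi(4v)\le2\phi(v)$. Use (iv).\qedhere
\end{itemize}
\end{proof}

For fixed slack, the formula is much simpler.

\begin{cor}\label{cor:fixed}
For every fixed $s$ and all $T$,
\[
R^*(k,s,T)=\Theta_s\Big(k^2\ln(1+T/k^2)+\min\Big\{T/k,\ \sqrt{k^{\lfloor s/2\rfloor}T}\Big\}\Big).
\]
In particular, $R^*(k,1,T)=\Theta(k^2\ln(1+T/k^2)+\sqrt T)$.
\end{cor}
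\begin{proof}
By Lemma \ref{lem:cube}, $K=\Theta_s(k^{\lfloor s/2\rfloor})$ and $\rho=\Theta_s(\min\{1,\sqrt{K/N}\})$. For $s=1$ and $T<k^2$, the first term is $\Theta(T)$ and absorbs $\sqrt T$.
\end{proof}

At slack one, screening leaves at most two orders, because the cube has no triangles. This is why the coefficient of $\sqrt T$ does not depend on $k$. Much larger slack still permits learning in polynomially many rounds, and we can say exactly how much.

\begin{cor}\label{cor:threshold}
Let $s=s(k)$ and $k\to\infty$. There is a horizon $T=k^{O(1)}$ with $R^*(k,s,T)=o(T)$ if and only if $s=o(\sqrt{k\ln k})$.
\end{cor}
\begin{proof}
If $s=o(\sqrt{k\ln k})$, apply Proposition \ref{prop:upper}(ii) with $T=k^4$. Otherwise $s\ge c\sqrt{k\ln k}$ along a subsequence, for some $c>0$. There $K\ge2^s$ is superpolynomial. Every polynomial horizon then has $N\le\sqrt K$ for large $k$, and so $\rho=\Omega(k)$.
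\end{proof}

\subsection{Online Welfare Regret}
The bounds pass from one buyer to the whole market.

\begin{cor}
Suppose $\alpha=1$, predictions are unbiased, and each buyer has slack $s$ and learns from her own effective utilities. Then the minimax cumulative loss in social welfare satisfies the bounds of Theorem \ref{thm:main} with $nF$ in place of $F$. For $s=1$, it is $\Theta(nk^2\ln(1+T/k^2)+n\sqrt T)$.
\end{cor}
\begin{proof}
The transaction costs sum to zero. Grouping each externality with the buyer who causes it shows that expected welfare is the sum of the expected effective utilities. Welfare regret is therefore the sum of the effective regrets. For the lower bound, choose a hard instance for each buyer's algorithm separately, and divide her externality equally among the other buyers. All our hard instances have $\alpha=1$.
\end{proof}

\section{Learning with Unknown Slack}\label{sec:unknown}
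Unlike Algorithm \ref{alg:screen}, the zooming algorithm is not told the slack. We now remove this advantage. In this section slacks are constants, and $k$ is sufficiently large in terms of them. For an algorithm that is given $k$ and $T$, let $R_s$ be its worst-case regret on instances of slack $s$.

There is a real obstacle. A nearly flat ball of radius $s$ is consistent with slack $s$ if the optimum is its center. It is also consistent with slack $2s$ if the optimum is on its boundary.

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $C$ such that, for every fixed $s$ and all $T\ge Ck^{4s+2}$, every algorithm satisfies $R_sR_{2s}=\Omega_s(k^sT)$.
\end{theorem}
\begin{proof}
Let $A=\B(o,s)$, and let $Z$ be the set of orders obtained by adding $s$ sellers to $o$. Its size $M$ satisfies $2\le M\le k^s$ and $M=\Omega_s(k^s)$. By Corollary \ref{cor:fixed}, $R_s\ge R_1=\Omega(\sqrt T)$, so we can choose $C$ to ensure $R_s\ge M^2k$. Put $\varepsilon=Mk/(3\kappa R_s)\le1/M$. Define
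\[
h_0(x)=\begin{cases}\varepsilon,&x=o,\\2\varepsilon,&x\in A\setminus\{o\},\\ d(x,A)+\varepsilon,&x\notin A,\end{cases}
\qquad h_z=\min\{h_0,d(\cdot,z)\}\quad(z\in Z).
\]
These functions agree at $\emptyset$, since $d(\emptyset,z)=|o|+s$, and they form an admissible family. The instance of $h_0$ has slack $s$ and optimum $o$. The instance of $h_z$ has slack $2s$ and optimum $z$, because $h_z\ge d(\cdot,A)\ge d(\cdot,z)-2s$. The two functions differ by $2\varepsilon$ at $z$, agree on the rest of $A$, and differ by at most $\varepsilon$ outside $A$.

Under $h_0$, the expected number of rounds outside $A$ is at most $kR_s/2$. Also, some $z\in Z$ is placed at most $kR_s/(2\varepsilon M)$ times in expectation. For this $z$, \eqref{eq:kl} gives
\[
\KL(\Pb_{h_0}\|\Pb_{h_z})\le\frac{\kappa R_s}k\Big(\frac{2\varepsilon}M+\frac{\varepsilon^2}2\Big)\le\frac{3\kappa R_s\varepsilon}{kM}=1.
\]
Every order other than $o$ costs at least $2\varepsilon/k$ under $h_0$, while $o$ costs $2\varepsilon/k$ under $h_z$. Applying \eqref{eq:bh} to the number of rounds with $x_t\ne o$ gives
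\[
2R_{2s}\ge R_s+R_{2s}\ge\frac{2\varepsilon}k\cdot\frac T{4e}=\frac{MT}{6e\kappa R_s}.\qedhere
\]
\end{proof}

At these horizons, the minimax regrets for known slacks $s$ and $2s$ have product $O_s(k^{3s/4}T)$. No algorithm is therefore minimax optimal for both. More generally, if a bound of the form $O(k^{c\sigma}\sqrt T)$ holds at both $\sigma=s$ and $\sigma=2s$, then $c\ge1/3$.

To match this, let $\beta(s)=\lfloor(s+1)/3\rfloor$ be the integer nearest to $s/3$. Checking the residues modulo $3$ shows that
\begin{equation}\label{eq:beta}
\beta(s)+\beta(2s)=s\qquad\text{for every integer }s\ge0.
\end{equation}

\begin{theorem}\label{thm:adaptive}
For every fixed $S$ there is an algorithm, given only $k$, $T$ and $S$, such that
\[
R_s=O_S\big(k^{\beta(s)}\sqrt T+k^{2+\lfloor s/2\rfloor}\ln T\big)\qquad\text{for all }1\le s\le S,
\]
and whose regret is $O_S(\sqrt{2^kT})$ on every metric instance.
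\end{theorem}
\begin{proof}
The claims are trivial for $T<k$, so let $T\ge k$. Fix a metric instance and a maximizer $z$. When bounding $R_s$, take $z$ as in the definition of slack $s$.

\emph{Certification:} We first give a test for an order $y$ at a level $\sigma\le S$. It should accept if $y=z$ and $f\ge d(\cdot,z)-\sigma$. It should reject if $d(y,z)>\sigma$, whatever the slack is.

Let $q=2^{-\sigma-2}$. A trial draws a uniform order $x$, and places each of $x$ and $y$ for $O_S(k^2)$ rounds. This estimates $f(x)-f(y)$ to within $1/3$, except with probability $q/4$. The trial is \emph{flagged} if the estimate is below $d(x,y)-\sigma-\frac12$.

In the accepting case, a trial is flagged with probability at most $q/4$. In the rejecting case, $d(x,y)-d(x,z)$ is a sum of at least $\sigma+1$ uniform signs. It is therefore at least $\sigma+1$ with probability at least $q$. When this happens, the metric property gives
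\[
f(x)-f(y)\le d(x,z)\le d(x,y)-\sigma-1.
\]
So a trial is flagged with probability at least $3q/4$. The test runs $O_S(\ln T)$ trials and accepts if the flagged fraction is below $q/2$. By Hoeffding's inequality, it errs in either case with probability at most $T^{-S-1}$.

\emph{Algorithm:} For each $\sigma\le2S$, run Algorithm \ref{alg:screen} with slack $\sigma$ and $D=\sigma+1$. This takes $O_S(k^2\ln T)$ rounds in all. It gives sets $\C_\sigma$ of size $O_S(k^{\lfloor\sigma/2\rfloor})$, by Lemma \ref{lem:cube}(a). For $\sigma=1,\dots,S$ in turn, test each $y\in\C_\sigma$ at level $\sigma$, and stop at the first acceptance. If nothing is accepted, run MOSS on $\Gamma$.

If $y$ is accepted at level $\sigma$, give each $x\in\B(y,\sigma)$ a rank $\tau(x)$. It is the least $\tau\in[\sigma,2\sigma)$ with $x\in\C_\tau$, or $2\sigma$ if there is none. Run unbalanced MOSS on $\B(y,\sigma)$ with budgets $b_x=c_Sk^{\beta(\tau(x))}\sqrt T$.

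These budgets are valid if the constant $c_S$ is large enough. For each $\tau\in[\sigma,2\sigma]$ there are $O_S(k^j)$ orders of rank $\tau$, where $j=\lfloor\tau/2\rfloor\le\sigma$. By \eqref{eq:beta},
\[
j-\beta(\tau)\le j-\beta(2j)=\beta(j)\le\beta(\sigma).
\]
Hence $\sum_xT/b_x$ is at most $O_S(k^{\beta(\sigma)}\sqrt T)/c_S$, while every budget is at least $c_Sk^{\beta(\sigma)}\sqrt T$.

\emph{Regret:} There are $O_S(k^{S/2})$ tests, so some test errs with probability $O_S(1/T)$. This adds $O_S(1)$ to the regret. If no test errs, any accepted pair $(y,\sigma)$ has $z\in\B(y,\sigma)$. On every metric instance, the regret is then
\[
O_S\big(k^{2+S/2}\ln T+k^{\beta(2S)}\sqrt T+\sqrt{2^kT}\big)=O_S(\sqrt{2^kT}).
\]
If the slack is $s\le S$, then also $z\in\C_s$ except with probability $3/T$. The search then stops at a level $\sigma\le s$, after $O_S(k^{\lfloor s/2\rfloor})$ tests of $O_S(k^2\ln T)$ rounds each. Moreover $\tau(z)\le s$, whether $s<2\sigma$ or $s\ge2\sigma$. So the remaining regret is $O(b_z)=O_S(k^{\beta(s)}\sqrt T)$.
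\end{proof}

Let $2s\le S$ and $T\ge Ck^{4s+2}$. The terms in $\ln T$ are then dominated at both slacks $s$ and $2s$. By \eqref{eq:beta}, this algorithm has $R_sR_{2s}=O_S(k^sT)$, which matches Theorem \ref{thm:tradeoff}. Since $\beta(1)=0$, it is also minimax optimal at slack one, up to a constant depending on $S$, for all $T\ge k^3$.

\section{Discussion}
Under the assumption of \cite[Theorem 3]{HC}, the $2^k$ possible orders are a much smaller obstacle than \eqref{eq:HC} suggests. After $O(k^2\log T)$ rounds of exploration, a buyer has at most two orders left to compare. As the assumption is loosened, the long-run difficulty is governed by the number of orders that fit in a set of diameter $s$. Learning in polynomially many rounds ends when the slack reaches order $\sqrt{k\log k}$.

Some questions remain. For unbounded $s$ and $T<k^4$, our bounds can differ by a factor $O(\min\{s,\log k\})$. We have not optimized the constants, and those in the uniform statement are very large. When gain and externality are observed separately, our lower bounds require Lipschitz constants below one. At exactly one, the externality near the optimum is close to zero and has small variance, which may help the buyer. Our results on unknown slack cover only constant slacks. Finally, we use throughout that a buyer's effective utility depends only on her own order, so the joint externality model of \cite{HC} is not covered.

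\begin{thebibliography}{99}
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem{Delsarte} P. Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Research Reports Supplements}, 10, 1973.
\bibitem{DN} I. Dinur and K. Nissim. Revealing information while preserving privacy. In \emph{PODS}, 2003.
\bibitem{DY} C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In \emph{CRYPTO}, 2008.
\bibitem{FWY} M. Fernandez, D. P. Woodruff, and T. Yasuda. The query complexity of Mastermind with $\ell_p$ distances. arXiv:1909.10668, 2019.
\bibitem{HC} S. Hossain and Y. Chen. Equilibrium of data markets with externality. arXiv:2302.08012, 2023.
\bibitem{HKP} H. Huang, O. Klurman, and C. Pohoata. On subsets of the hypercube with prescribed Hamming distances. arXiv:1812.05989, 2018.
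\bibitem{KSU} R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. \emph{Journal of the ACM}, 66(4), 2019.
\bibitem{Kleitman} D. J. Kleitman. On a combinatorial conjecture of Erd\H{o}s. \emph{Journal of Combinatorial Theory}, 1:209--214, 1966.
\bibitem{Lattimore} T. Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015. arXiv:1511.00048.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.
\bibitem{LYW} C. Liu, M. Yin, and Y.-X. Wang. No-regret linear bandits beyond realizability. arXiv:2302.13252, 2023.
\bibitem{LTWW} H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533, 2024.
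\bibitem{MCP} S. Magureanu, R. Combes, and A. Proutiere. Lipschitz bandits: Regret lower bounds and optimal algorithms. In \emph{COLT}, 2014. arXiv:1405.4758.
\bibitem{MN} S. Moran and E. Nesterova. Reconstruction and secrecy under approximate distance queries. arXiv:2511.06461, 2025.
\end{thebibliography}

\appendix
\section{Section \ref{sec:known} Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:cube}}
\begin{proof}
(a) A ball of radius $m$ shows that $K\ge V(m)$. Split $P$ according to the parity of the number of sellers, and let $P'$ be the larger part. Distances within $P'$ lie in $\{2r+2,2r+4,\dots,2m\}$. For $y\in P'$, the function
\[
x\mapsto\prod_{i=r+1}^m(d(x,y)-2i)
\]
is a polynomial of degree at most $m-r$ on $\Gamma$. It vanishes on $P'\setminus\{y\}$ and not at $y$. These functions are therefore linearly independent in a space of dimension $V(m-r)$, and $|P|\le2V(m-r)$. This is Delsarte's bound \cite{Delsarte}, applied to one parity class. Taking $r=0$ shows that any set of diameter at most $t$ has at most $2V(\lfloor t/2\rfloor)$ points. In particular, $K\le2V(m)$.

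The balls of radius $r$ around the points of $P$ are disjoint, and their union has diameter at most $s+2r$. So $|P|V(r)\le2V(m+r)$. The sequence $V$ is log-concave, being the convolution of the log-concave sequences $\binom ki$ and $\mathbf 1_{i\ge0}$. Multiplying the two bounds gives
\[
|P|^2V(r)\le4V(m-r)V(m+r)\le4V(m)^2\le4K^2 .
\]

(b) A ball of radius one in $\{-1,1\}^4$ has five points and diameter two. Let $i=\lfloor j/2\rfloor$, and take the product of $i$ such balls with a full cube on $s-2i$ further coordinates. This uses $s+2i\le k$ coordinates, has diameter $s$, and contains $5^i2^{s-2i}$ points.

(c) Since $V(m)\le K\le V(s)$, we have $s/3\le\max\{1,m\}\le\phi(K)\le s$. Let $r=\phi(v)$. If $r>k/200$, then $\phi(v^2)\le k\le200r$. Otherwise $V(r)\ge v$ and $k/r\ge200>27e^2$, so
\[
V(3r)\ge\Big(\frac k{3r}\Big)^{3r}\ge\Big(\frac{ek}r\Big)^{2r}\ge V(r)^2\ge v^2 .
\]
Thus $\phi(v^2)\le3r$. For the last claim, note that $kv\le\max\{k,v\}^2$, and that $\phi(\max\{k,v\})=\phi(v)$ because $\phi(k)=1$. Now apply the squaring bound $O_c(1)$ times.
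\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}
\begin{proof}
If $t\ge D/4$, then $\Pb(X_D\ge t)\ge2^{-D}\ge2^{-16t^2/D}$, which suffices. Otherwise split the signs into $b=\lceil8t^2/D\rceil\le D$ blocks, each of size at least $D/(2b)$. For a block of size $\ell$ we have $\E X_\ell^2=\ell$ and $\E X_\ell^4\le3\ell^2$. Symmetry and the Paley--Zygmund inequality give $\Pb(X_\ell\ge\sqrt\ell/2)\ge3/32$. If this event occurs in every block, then $X_D\ge\sqrt{bD/8}\ge t$. Hence
\[
\Pb(X_D\ge t)\ge(3/32)^{1+8t^2/D}\ge e^{-3-19t^2/D}.\qedhere
\]
\end{proof}

\end{document}
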